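# Fixed-Sample Confidence Bounds Under a Computer Time Budget: Exact Validity for Probabilities and the Worst Case for Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that iid replications of a simulation are generated until a time budget runs out, and that a confidence bound is then computed as though the number of replications had been fixed in advance. The time taken by a replication may depend on its output in any way. We show that the classical exact bounds for a probability or a quantile keep their nominal coverage, for every budget and every run time distribution. This holds on any number of processors if the runs in progress at the deadline are completed. On one processor it also holds if the unfinished run is discarded. Exact one-sided bounds for a sample mean have this property if and only if the output takes at most two values. For arbitrary outputs, a nominal error probability $\delta\le 1/e$ becomes at most $160\,\delta\log^2(1/\delta)$, and this order is attained in the worst case when the unfinished run is discarded. Finally, for a fixed non-degenerate output distribution, the distortion vanishes in large samples, uniformly over run time distributions, if and only if the output is in the domain of attraction of the normal law.

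**Keywords:** *Simulation, Confidence Intervals, Budget Constraints, Parallel Replications*

## 1 Introduction

Simulations are often stopped by the clock. Let the $i$th replication, or run, produce output $X_i$ in time $\tau_i$, and let $N(c)$ be the number of runs completed within a budget $c$. The usual estimator of $\alpha=EX$ is then $\alpha(c)=\bar X_{N(c)}$. Glynn and Juneja (2013) computed the exponential rate at which $P(|\alpha(c)-\alpha|>\epsilon)$ decays, and found that it involves the whole joint distribution of $X$ and $\tau$.

Their result describes the accuracy that can be promised before the simulation starts. Afterwards $N(c)$ is known, and one typically reports the error bar for a sample of that size. We ask whether the run time distribution still matters at that point. Specifically, if

$$P(\bar X_n-\alpha>\epsilon_n)\le\delta\quad\text{for each fixed } n, \tag{1}$$

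how large can $P(\alpha(c)-\alpha>\epsilon_{N(c)})$ be?

There is reason to expect trouble. Given $N(c)$, the outputs are in general not an iid sample from the distribution of $X$. Moreover, by the law of the iterated logarithm, an unrestricted stopping time can raise the error probability to one. The standard protection is a time-uniform bound (Darling and Robbins 1967, Howard et al. 2021), which is wider by a factor that is unbounded in $n$. Deep, Bassamboo and Juneja (2025), for example, turn to a time-uniform inequality when sampling costs are random.

Our central result is that for probabilities and quantiles no correction is needed. The interval of Clopper and Pearson (1934) is valid at every budget, whatever the run times. It remains valid for the pooled output of any number of processors, provided that each completes its last run. We also show that this property characterizes two-valued outputs. For general outputs we prove that

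$$\sup P(\alpha(c)-\alpha>\epsilon_{N(c)})\asymp\delta\log^2(1/\delta)\qquad\text{as }\delta\to0,$$

where the supremum is over all joint distributions, all budgets and all non-random error bars satisfying (1), with $\epsilon_0=\infty$. Lastly, we identify the output distributions for which the effect of the clock disappears in large samples.

The closest earlier work is of three kinds. Exact binomial intervals after sequential sampling are usually computed from a known stopping boundary (Jennison and Turnbull 1983). Limits of the fixed-sample form are known for truncated inverse sampling (Chen 2008), which is a special case of our Theorem 1. In our setting the stopping mechanism involves an unknown distribution and, on several processors, the order of the runs. Bias and limit theory under a budget were studied by Pathak (1976), Heidelberger (1988), Glynn and Heidelberger (1991) and Glynn and Whitt (1992). Classical central limit theorems with a random index assume that the rescaled index converges in probability (Anscombe 1952), or use the asymptotic independence of a Brownian limit and a stable clock (Kasahara 1984). Our limit theorem needs no regularity of the clock.

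Section 2 sets out the framework and proves the exact result and its converse. Section 3 treats general outputs at a finite budget, and Section 4 treats large samples. Section 5 discusses implications and open questions.

## 2 An Exact Result for Probabilities and Quantiles

Let $Z_i$ be the full record of the $i$th run.

**A1.** The $Z_i$ are iid. The output $X_i\in\Re$ and the run time $\tau_i\in(0,\infty)$ are fixed measurable functions of $Z_i$.

Put $S_n=X_1+\cdots+X_n$ and $T_n=\tau_1+\cdots+\tau_n$, with $S_0=T_0=0$, so that $N(c)=\max\{n\ge0:T_n\le c\}$. A stopping rule is given by measurable sets $C_n$ of lists of $n$ runs, and it stops at

$$\nu=\min\{n\ge1:(Z_1,\dots,Z_n)\notin C_n\}.$$

**A2.** We have $\nu<\infty$ a.s. For $n\ge1$, deleting any one run from a list in $C_{n+1}$ leaves a list in $C_n$.

Under **A2**, $\{\nu>n\}=\{(Z_1,\dots,Z_n)\in C_n\}$. The assumption says that inserting extra work cannot restore an exhausted budget. It covers the following two settings.

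*One processor.* Take $C_n=\{\tau_1+\cdots+\tau_n\le c\}$. Then $\nu=N(c)+1$. A sample of size $\nu$ includes the run in progress at time $c$, and a sample of size $\nu-1$ discards it.

*Several processors.* Suppose that processor $j$, for $1\le j\le d$, starts a new run whenever it is free and its elapsed time is at most $c_j$, and that it completes every run it starts. List the runs of processor 1, then those of processor 2, and so on. Let $C_n$ consist of the lists that *cannot* be cut into $d$ consecutive blocks such that, for each $j$, the $j$th block has total time greater than $c_j$. If some cut works, then so does the cut that closes each of the first $d-1$ blocks as early as possible. By the strong Markov property, the pooled list therefore has the distribution of $(Z_1,\dots,Z_\nu)$. A list that can be cut in this way can still be cut after a run is inserted, so **A2** holds.

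To treat all error bars at once, define

$$G_n(s)=P(S_n\ge s),\qquad p_n=G_n(S_n).$$

Then $p_0=1$, and $P(p_n\le\delta)\le\delta$ for each fixed $n$. An error bar satisfying (1) can be exceeded only if $p_n\le\delta$. Likewise, for binary outputs, the lower Clopper–Pearson limit with error probability $\delta$ can exceed $\alpha$ only if $p_n\le\delta$. Errors in the other direction are handled by replacing $X$ with $1-X$.

**Theorem 1** *Assume* **A1**–**A2**, *and let $X$ take values in $\{0,1\}$. Then, for $0<\delta<1$,*

$$P(p_\nu\le\delta)\le\delta .$$

*On one processor, for every $c$,*

$$P\big(\min(p_{N(c)},\,p_{N(c)+1})\le\delta\big)\le\delta .$$

The idea is as follows. If $S_n$ stayed at the same quantile of its distribution for all $n$, stopping could do no harm. The actual walk does not behave in this way. For binary outputs, however, it agrees in distribution with such a path at any two consecutive times, and under **A2** this is enough.

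**Proof.** We may assume that $0<\alpha<1$, since otherwise $p_n=1$. For $0\le s\le n$, put $g_n(s)=P(\nu>n\mid S_n=s)$, so that $g_0(0)=1$. We first show that

$$g_{n+1}(s+1)\le g_n(s),\qquad g_{n+1}(s)\le g_n(s). \tag{2}$$

Condition on $S_{n+1}=s+1$. The pattern of zeros and ones is then uniform. Given the pattern, the records are independent, each with the conditional distribution of $Z$ given its output. Delete one of the $s+1$ runs with output 1, chosen uniformly. Every pattern of length $n$ with $s$ ones arises from exactly $n+1$ pairs consisting of a longer pattern and a deleted position. The shortened list therefore has the distribution of $(Z_1,\dots,Z_n)$ given $S_n=s$. Now **A2** gives the first inequality in (2). Deleting a run with output 0 gives the second.

For $0<u<1$, define the quantile path

$$s_n(u)=\max\{s\in\{0,\dots,n\}:G_n(s)\ge u\}.$$

If $U$ is uniform on $(0,1)$, then $s_n(U)$ has the distribution of $S_n$. Since $G_n(s)\le G_{n+1}(s)\le G_n(s-1)$, the increments $s_{n+1}(u)-s_n(u)$ lie in $\{0,1\}$. The joint distribution of an integer pair $(S,S')$ with $S'-S\in\{0,1\}$ is determined by its marginals, because

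$$P(S=s,\,S'=s+1)=P(S'>s)-P(S>s).$$

It follows that

$$(s_n(U),s_{n+1}(U))\ \text{has the distribution of}\ (S_n,S_{n+1}). \tag{3}$$

Set $w_n(u)=g_n(s_n(u))-g_{n+1}(s_{n+1}(u))$. By (2) and telescoping,

$$w_n(u)\ge0,\qquad\sum_{n\ge0}w_n(u)\le1. \tag{4}$$

Let $f$ be a function of two arguments. Since $X_{n+1}$ is independent of the first $n$ runs,

$$E[f(S_n,S_{n+1});\nu>n]=E[f(S_n,S_{n+1})\,g_n(S_n)].$$

If $f$ depends only on its second argument, we also have

$$E[f(S_n,S_{n+1});\nu>n+1]=E[f(S_n,S_{n+1})\,g_{n+1}(S_{n+1})]. \tag{5}$$

Subtracting and using (3), we obtain

$$E[f(S_n,S_{n+1});\nu=n+1]=\int_0^1f(s_n(u),s_{n+1}(u))\,w_n(u)\,du. \tag{6}$$

Take $f(s,s')=I(G_{n+1}(s')\le\delta)$. Because $G_{n+1}(s_{n+1}(u))\ge u$, the integrand vanishes for $u>\delta$. Summing over $n$ and applying (4) proves the first assertion.

On one processor, the event $\{\nu>n+1\}$ is invariant under permutations of the first $n+1$ runs. Its conditional probability given $(X_1,\dots,X_{n+1})$ thus depends only on $S_{n+1}$, so (5) and (6) hold for every $f$. The choice $f(s,s')=I(\min(G_n(s),G_{n+1}(s'))\le\delta)$ again gives an integrand that vanishes for $u>\delta$. This proves the second assertion. ∎

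One need not wait for the last runs on $d$ processors. Counting them as zeros for the lower limit and as ones for the upper limit gives an interval that is available at the deadline and contains the interval based on all $\nu$ runs.

In the next two corollaries, $N$ denotes either $\nu$ or, on one processor, $N(c)$. Adding independent random numbers to each record does not affect **A1**–**A2**.

**Corollary 1** *Assume* **A1**–**A2**. *Let $0<\beta<1$, and suppose that $P(X<\xi)\le\beta\le P(X\le\xi)$. Let $r_n$ be the largest $r\ge0$ with $P(\mathrm{Bin}(n,\beta)<r)\le\delta$. Let $X_{r:n}$ be the $r$th smallest of $X_1,\dots,X_n$, with $X_{0:n}=-\infty$. Then $P(X_{r_N:N}>\xi)\le\delta$, and the corresponding upper confidence bound is valid as well.*

**Proof.** Attach to each run a Bernoulli($\beta$) variable $Y_i\le I(X_i\le\xi)$. If $X_{r_N:N}>\xi$, then $Y_1+\cdots+Y_N<r_N$. Now apply Theorem 1 to the outputs $1-Y_i$. For the upper bound, replace $X$ with $-X$. ∎

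**Corollary 2** *Assume* **A1**–**A2**, *and let $0\le X\le1$. Then, for $L\ge1$,*

$$P\left(N\ge1,\ \bar X_N-\alpha\ge\sqrt{L/(2N)}\right)\le e^{1-L}.$$

**Proof.** Given the runs, let the $Y_i$ be independent Bernoulli($X_i$) variables, with partial sums $S'_n$. Put $h_n(s)=2((s-n\alpha)^+)^2/n$ and $h_0=0$. The inequality of Hoeffding (1963) gives $P(S'_n\ge s)\le e^{-h_n(s)}$. Theorem 1 therefore yields $P(h_N(S'_N)\ge t)\le e^{-t}$ for $t>0$. We finish with a convex comparison of the kind used by Bentkus (2004). By Jensen's inequality, applied conditionally on the runs,

$$P(h_N(S_N)\ge L)\le E(h_N(S_N)-L+1)^+\le E(h_N(S'_N)-L+1)^+\le e^{1-L}.\qquad∎$$

Theorem 1 extends to every two-valued output by an affine change of variable. It extends to no other non-degenerate output.

**Proposition 1** *Suppose that the support of $X$ has at least three points. Then there exist $\delta$, a budget $c$ and a run time $\tau$, which is a function of $X$, such that $P(p_{N(c)}\le\delta)>\delta$. The same is true with $N(c)+1$ in place of $N(c)$.*

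**Proof.** Take support points $x_1<x_2<x_3$, and choose $s\in(x_1,x_2)$ and $t\in(x_1+x_2,\,x_1+x_3)$. Let

$$A_1=\{X_1\ge s\},\qquad A_2=\{S_2\ge t\},\qquad\delta=\max(P(A_1),P(A_2)).$$

The event $A_1\setminus A_2$ occurs when $(X_1,X_2)$ is near $(x_2,x_1)$, and $A_2\setminus A_1$ occurs when it is near $(x_1,x_3)$. Hence $P(A_1\cup A_2)>\delta$, while $p_n\le\delta$ on $A_n$.

Let $c=2$ and $\tau=1-\frac14\tanh(X-t/2)$. Then $N(c)=2$ on $A_2$ and $N(c)=1$ otherwise, so $p_{N(c)}\le\delta$ on $A_1\cup A_2$. For the second assertion, let $c=1$ and $\tau=1+I(X\ge s)$. Then $N(c)+1$ equals 1 on $A_1$ and 2 otherwise. ∎

## 3 The General Result

We now determine how large the failure in Proposition 1 can be. No moment of $X$ or $\tau$ is assumed finite. Throughout this section, $L=\log(1/\delta)$.

**Theorem 2**

*i.) Assume* **A1**–**A2**. *For $0<\delta\le1/e$,*

$$P(\min(p_{\nu-1},p_\nu)\le\delta)\le160\,\delta L^2 .$$

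*ii.) For each sufficiently small $\delta$, there are a finitely supported distribution of $(X,\tau)$ and a budget $c$ such that*

$$P(p_{N(c)}\le\delta)\ge\delta L^2/1100 .$$

The two factors of $L$ have separate sources. Except on an event of probability $O(\delta)$, $\log\nu$ lies in an interval of length $O(L)$. Each unit of that interval then offers $O(L)$ distinct opportunities for error. The next two propositions make these statements precise. The first uses the argument behind the threshold theorem of Bollobás and Thomason (1987). Let

$$m=\min\{n\ge1:P(\nu>n)\le1/e\}.$$

**Proposition 2** *Under* **A1**–**A2**, *$P(\nu>jm)\le e^{-j}$ and $P(\nu\le n)\le2n/m$ for all integers $j,n\ge1$.*

**Proof.** If a list lies in $C_{jn}$, then each of its $j$ consecutive blocks of length $n$ lies in $C_n$. Hence $P(\nu>jn)\le P(\nu>n)^j$, which gives the first bound. The second is trivial for $n\ge m$. For $n<m$, take $j=\lceil m/n\rceil-1\ge m/(2n)$. Then $jn<m$, so $P(\nu>n)\ge e^{-1/j}\ge1-2n/m$. ∎

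For Chernoff bounds, a short geometric range of sample sizes is usually handled with an exponential martingale (see Garivier 2013). Exact tail probabilities provide no such martingale. We use instead Lévy's median argument together with exchangeability.

**Proposition 3** *Assume* **A1**. *Let $\ell=\lceil8L\rceil$, and let the integers $1\le a\le b$ satisfy $\ell(b-a)\le b$. Then*

$$P\Big(\min_{a\le n\le b}p_n\le\delta\Big)\le8\delta .$$

**Proof.** The set $I_n=\{s:G_n(s)\le\delta\}$ is an upper half-line, possibly empty, and $P(S_n\in I_n)\le\delta$. Let $\mu_j$ be a median of $S_j$. The half-lines $I_n+\mu_{b-n}$, for $a\le n\le b$, are totally ordered by inclusion. Let $n=r$ give the largest, and put

$$D=\{S_b\in I_r+\mu_{b-r}\}.$$

Suppose that $n$ is the first index in $[a,b]$ with $S_n\in I_n$. The independent event $\{S_b-S_n\ge\mu_{b-n}\}$ has probability at least $1/2$, and it then implies $D$. The probability to be bounded is therefore at most $2P(D)$.

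It remains to show that $P(D)\le4\delta$, and we may assume that $P(D)>\delta$. Choose $\ell$ disjoint subsets of $\{1,\dots,b\}$, each of size $b-r$, the first being $\{r+1,\dots,b\}$. Let $\xi_i$ indicate that the outputs in the $i$th subset sum to at most $\mu_{b-r}$. The $\xi_i$ are iid with mean at least $1/2$, so

$$Ee^{1/2-\xi_i}\le\cosh(1/2)\le e^{1/8}.$$

Since $D$ is invariant under permutations of the first $b$ runs, $q=E(\xi_i\mid D)$ does not depend on $i$. By Jensen's inequality,

$$e^{\ell(1/2-q)}\le E\Big(\exp\sum_{i=1}^{\ell}(1/2-\xi_i)\,\Big|\,D\Big)\le e^{\ell/8+L}.$$

Thus $q\ge1/4$. On $D\cap\{\xi_1=1\}$ we have $S_r\in I_r$, and so $P(D)/4\le\delta$. ∎

**Proof of Theorem 2.** For part i.), Proposition 2 gives $P(\nu>m\lceil L\rceil)\le\delta$. If $m\delta\ge1$, it also gives $P(\nu\le\lfloor m\delta\rfloor+1)\le4\delta$. Thus, whatever the value of $m\delta$, each of $\nu-1$ and $\nu$ is either zero or in $(m\delta,\,m\lceil L\rceil]$, except on an event of probability at most $5\delta$.

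We have $\log(\lceil L\rceil/\delta)\le2L$ and $\ell\le9L$. This range is therefore covered by at most $19L^2$ intervals of the form $(x,\,xe^{1/\ell}]$. Proposition 3 applies to the integers in each of them. The total probability is at most $5\delta+152\,\delta L^2\le160\,\delta L^2$.

For part ii.), let $L$ be large, and set

$$H=\lfloor e^{L/8}\rfloor,\qquad B=H+1,\qquad w=\sqrt\delta/H^2,\qquad R_n=\log(2n^2w/\delta).$$

For $1\le n\le H$ we have $R_n\ge L/4\ge2$. Differentiating in $n$ then shows that $R_n/(n-1)$ decreases on $[2,H]$.

Each run is either *marked* or *plain*, and has an integer level $Y$. For each $y\in\{1,\dots,H\}$, a run is marked and has level $y$ with probability $w$. A plain run has a level in $\{2,\dots,H+1\}$, with

$$P(Y\le n\mid\text{plain})=\exp(-R_n/(n-1)),\qquad2\le n\le H.$$

With $M=B^{H+1}$ and $c=B^{2H+1}$, define

$$(X,\tau)=\begin{cases}(-B^Y,\ B^Y)&\text{for a plain run},\\(M-B^Y,\ c-HB^{2Y})&\text{for a marked run}.\end{cases}$$

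A marked run has a large output, and its level determines how much of the budget is left for the other runs.

For $2\le n\le H$, let $A_n=\{S_n>M-B^{n+1}\}$. If none of the first $n$ runs is marked, then $A_n$ fails. If exactly one is marked, then $S_n=M-\sum_{i\le n}B^{Y_i}$. In that case, since $n<B$, $A_n$ holds precisely when all $n$ levels are at most $n$. Consequently,

$$P(A_n)\le n\cdot nw\cdot e^{-R_n}+(nHw)^2/2\le\delta ,$$

and so $p_n\le\delta$ on $A_n$.

For $L\le n\le H/2$, let $E_n$ be the event that

- exactly one of the first $n$ runs is marked, and its level lies in $[n/2,n]$;
- the other $n-1$ runs have levels at most $n$;
- run $n+1$ is plain and has level greater than $2n$.

On $E_n$ the event $A_n$ occurs, and

$$T_n\le c-HB^n+(n-1)B^n\le c<c-HB^{2n}+B^{2n+1}\le T_{n+1}.$$

Hence $N(c)=n$ on $E_n$, and in particular these events are disjoint. Furthermore,

$$P(E_n)\ge\frac{n^2w}{2}\,e^{-R_n}\,(1-Hw)^n\left(1-e^{-R_{2n}/(2n-1)}\right)\ge\frac\delta4\cdot\frac12\cdot\frac{L}{16n}.$$

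Since $\sum_{L\le n\le H/2}1/n\sim L/8$, we conclude that $P(p_{N(c)}\le\delta)\ge(1-o(1))\,\delta L^2/1024$. ∎

## 4 A Limit Theorem for Large Samples

We now fix the distribution of $X$ and consider a sequence of experiments. The run times, their dependence on $X$, the budget and the number of processors may all change along the sequence.

We use three classical facts about a non-degenerate $X$ (Feller 1971, Section XVII.5; Skorokhod 1957; Petrov 1995, Chapter 2). First, $X$ is in the domain of attraction of the normal law if and only if

$$x^2P(|X|>x)\big/E[X^2;|X|\le x]\to0\quad\text{as }x\to\infty. \tag{7}$$

Second, (7) implies that $E|X|<\infty$. If in addition $EX=0$, there is a sequence $b_n$, regularly varying with index $1/2$, such that $S_{\lfloor n\cdot\rfloor}/b_n$ converges weakly to a standard Brownian motion $W$ and, for each $\gamma>0$,

$$nb_n^{-2}E[X^2;|X|\le\gamma b_n]\to1,\qquad nb_n^{-1}E[|X|;|X|>\gamma b_n]\to0. \tag{8}$$

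Third, $\sup_sP(S_n=s)\to0$, whether or not (7) holds.

**Theorem 3** *Fix a non-degenerate distribution for $X$.*

*i.) Suppose that (7) holds. Along every sequence of experiments that satisfy* **A1**–**A2** *and have $\nu\to\infty$ in probability, both $p_\nu$ and $p_{\nu-1}$ converge weakly to the uniform distribution on $(0,1)$.*

*ii.) Suppose that (7) fails. Then there is a sequence of one-processor experiments, with $N(c)\to\infty$ in probability, along which $p_{N(c)}$ does not converge weakly to the uniform distribution.*

**Proof.** For part i.), we may take $EX=0$. Note that $m\to\infty$ along the sequence. We claim that if the integers $k\le n$ satisfy $k\to\infty$ and $kP(\nu=n)=O(1)$, then

$$\phi(u)\triangleq E[e^{iuS_k/b_k};\nu>n]=e^{-u^2/2}P(\nu>n)+o(1). \tag{9}$$

We derive a differential equation for $\phi$, in the manner of Tikhomirov (1980). Let $D=\{\nu>n\}$, and let $D_j$ be the event that $(Z_1,\dots,Z_n)$, with $Z_j$ deleted, lies in $C_{n-1}$. Then $D_j$ is independent of $Z_j$. By **A2**, $D\subseteq D_j$ and $P(D_j\setminus D)=P(\nu=n)$. In the identity

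$$\phi'(u)=\frac{i}{b_k}\sum_{j=1}^kE[X_je^{iuS_k/b_k};D],$$

replace $D$ by $D_j$ in the $j$th term. For every $\gamma>0$, the total error is at most

$$\gamma kP(\nu=n)+kb_k^{-1}E[|X|;|X|>\gamma b_k],$$

so it is $o(1)$. The $j$th expectation now factors as

$$E[Xe^{iuX/b_k}]\cdot E[e^{iu(S_k-X_j)/b_k};D_j].$$

The second factor is within $P(\nu=n)+|u|E|X|/b_k$ of $\phi(u)$. By (8) and $EX=0$, the first factor multiplied by $ik/b_k$ tends to $-u$, uniformly for bounded $u$. Thus $\phi'(u)=-u\phi(u)+o(1)$ uniformly on bounded sets, and integration gives (9).

Fix $0<h<\zeta<1$, and let $J=\lceil1/(\zeta h)\rceil$. For $0\le j\le J$, choose an integer

$$n_j\in[(\zeta+jh)m,\ (\zeta+(j+1)h)m)\quad\text{with}\quad P(\nu=n_j)\le1/\lfloor hm\rfloor .$$

This is possible because the probabilities $P(\nu=n)$ sum to one. Apply (9) with $k=n_j$, first for $n=n_j$ and then for $n=n_{j+1}$. Subtracting gives

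$$E[e^{iuS_{n_j}/b_{n_j}};\,n_j<\nu\le n_{j+1}]=e^{-u^2/2}P(n_j<\nu\le n_{j+1})+o(1). \tag{10}$$

By Proposition 2, $\nu$ falls outside $(n_0,n_J]$ with probability at most $4\zeta+e^{-\lfloor1/\zeta\rfloor}$. Also, $S_{\lfloor mt\rfloor}/b_{\lfloor mt\rfloor}$ converges weakly to the continuous process $W(t)/\sqrt t$ on compact subintervals of $(0,\infty)$. Therefore

$$\max_{j<J}\ \max_{n_j\le n\le n_{j+1}}|S_n/b_n-S_{n_j}/b_{n_j}|$$

tends to zero in probability when first $m\to\infty$ and then $h\to0$. Sum (10) over $j$, and let $m\to\infty$, $h\to0$ and $\zeta\to0$ in turn. This shows that

$$S_\nu/b_\nu\Rightarrow N(0,1),\qquad S_{\nu-1}/b_{\nu-1}\Rightarrow N(0,1). \tag{11}$$

Since $G_n(b_nz)\to P(N(0,1)\ge z)$ uniformly in $z$, part i.) follows.

For part ii.), there are a constant $K$ and a sequence $x\to\infty$ along which

$$0<E[X^2;|X|\le x]\le Kx^2P(|X|>x).$$

Replacing $X$ with $-X$ changes $p_n$ into $1-p_n+o(1)$, by the third fact above. Passing to a subsequence, we may thus assume that $q\triangleq P(X<-x)\ge P(|X|>x)/2$.

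Put $K'=2+32K$, and choose $\gamma>0$ so small that

$$K'\gamma<1/2,\qquad(1+\gamma)(1/2-K'\gamma^2)>1/2 .$$

Let $c=n=\lfloor\gamma/q\rfloor$. Call a run *slow* if $X<-x$. Give slow runs time $n+1$ and all other runs time 1. Then $N(c)$ is the smaller of $n$ and the number of runs preceding the first slow one. Since $q\to0$, it tends to infinity in probability.

Let $\mu=E[X;|X|\le x]$, so that $|\mu|\le x/4$ for large $x$. For $0\le j\le n$, truncation and Chebyshev's inequality give

$$P(|S_j-j\mu|>x/4)\le jP(|X|>x)+16jx^{-2}E[X^2;|X|\le x]\le K'\gamma. \tag{12}$$

A median $\mu_j$ of $S_j$ is therefore at least $j\mu-x/4$. If $S_j\ge\mu_j$ and a given one of the first $j$ runs is slow, then the other $j-1$ outputs sum to more than $(j-1)\mu+x/2$. By (12) and a union bound,

$$P(S_j\ge\mu_j,\ \text{none of the first } j\text{ runs is slow})\ge1/2-jqK'\gamma\ge1/2-K'\gamma^2 .$$

Summing over the values of $N(c)$, we obtain

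$$P(N(c)\ge1,\ S_{N(c)}\ge\mu_{N(c)})\ge(1+(n-1)q)(1/2-K'\gamma^2).$$

The right-hand side has a limit greater than $1/2$. But $S_j\ge\mu_j$ implies that $p_j\le1/2+\sup_sP(S_j=s)$, so $p_{N(c)}$ cannot have a uniform limit. ∎

When $X$ has finite variance, the sample variance converges almost surely. It then follows from (11) that the usual normal confidence interval has asymptotically correct coverage along every sequence in part i.), even if $E\tau=\infty$.

## 5 Concluding Remarks and Discussion

We close with some consequences and limitations of these results.

1. Glynn and Juneja (2013) show that the joint distribution of output and run time determines how much accuracy a budget buys. For probabilities and quantiles, Theorem 1 and Corollary 1 show that this distribution is not needed to certify the accuracy actually obtained. Unfavorable run times may widen the interval, but they cannot push its coverage below the nominal level.

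2. On several processors, the unfinished runs cannot in general be ignored. Suppose that $X$ is binary with $0<\alpha<1$, that $\tau=1+X$, and that every deadline equals 1. Then every run completed by the deadline has output 0, and the upper confidence limit tends to zero as $d\to\infty$. This is the bias studied by Heidelberger (1988). For binary outputs, completing or conservatively imputing those runs restores nominal coverage for every $d$.

3. Theorem 2 shows that the clock never changes the error probability on the logarithmic scale by more than $2\log\log(1/\delta)+O(1)$ in the unfavorable direction. We have not optimized the constants, and the bound is uninformative at conventional confidence levels. The theorem concerns bounds determined by the sample size and the sample mean. It does not cover widths computed from other statistics, such as the sample variance.

4. The lower bound in Theorem 2 relies on discarding the unfinished run. When that run is completed, the upper bound still holds, but we do not know whether its order can be improved. Our proofs also use the independence of the runs, so they do not apply to a single steady-state replication.

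## References

ANSCOMBE, F. J. 1952. Large-sample theory of sequential estimation. *Proc. Cambridge Philos. Soc.* **48**, 600–607.

BENTKUS, V. 2004. On Hoeffding's inequalities. *Annals of Probability* **32**, 1650–1673.

BOLLOBÁS, B., AND A. THOMASON. 1987. Threshold functions. *Combinatorica* **7**, 35–38.

CHEN, X. 2008. A theory of truncated inverse sampling. arXiv preprint.

CLOPPER, C. J., AND E. S. PEARSON. 1934. The use of confidence or fiducial limits illustrated in the case of the binomial. *Biometrika* **26**, 404–413.

DARLING, D. A., AND H. ROBBINS. 1967. Confidence sequences for mean, variance, and median. *Proc. Natl. Acad. Sci. USA* **58**, 66–68.

DEEP, V., A. BASSAMBOO, AND S. JUNEJA. 2025. Asymptotic optimality theory of confidence intervals of the mean. arXiv:2501.19126.

FELLER, W. 1971. *An Introduction to Probability Theory and Its Applications*, Vol. II. Second edition. Wiley, New York.

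GARIVIER, A. 2013. Informational confidence bounds for self-normalized averages and applications. Proceedings of the 2013 IEEE Information Theory Workshop.

GLYNN, P. W., AND P. HEIDELBERGER. 1991. Analysis of parallel replicated simulations under a completion time constraint. *ACM Trans. Modeling and Computer Simulation* **1**, 3–23.

GLYNN, P. W., AND S. JUNEJA. 2013. Asymptotic simulation efficiency based on large deviations. *ACM Trans. Modeling and Computer Simulation* **23**, 3.

GLYNN, P. W., AND W. WHITT. 1992. The asymptotic efficiency of simulation estimators. *Operations Research* **40**, 505–520.

HEIDELBERGER, P. 1988. Discrete event simulations and parallel processing: statistical properties. *SIAM J. Sci. Statist. Comput.* **9**, 1114–1132.

HOEFFDING, W. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

HOWARD, S. R., A. RAMDAS, J. MCAULIFFE, AND J. SEKHON. 2021. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics* **49**, 1055–1080.

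JENNISON, C., AND B. W. TURNBULL. 1983. Confidence intervals for a binomial parameter following a multistage test with application to MIL-STD 105D and medical trials. *Technometrics* **25**, 49–58.

KASAHARA, Y. 1984. Limit theorems for Lévy processes and Poisson point processes and their applications to Brownian excursions. *J. Math. Kyoto Univ.* **24**, 521–538.

PATHAK, P. K. 1976. Unbiased estimation in fixed cost sequential sampling schemes. *Annals of Statistics* **4**, 1012–1017.

PETROV, V. V. 1995. *Limit Theorems of Probability Theory*. Oxford University Press.

SKOROKHOD, A. V. 1957. Limit theorems for stochastic processes with independent increments. *Theory Probab. Appl.* **2**, 138–171.

TIKHOMIROV, A. N. 1980. On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* **25**, 790–809.
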